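# Factorized Sampling with General Discrete Paths: Sharp Order Barriers

Claude

*Autonomous unpublished manuscript*

## Abstract

Discrete Flow Matching can be run with any conditional probability path and any velocity that generates it (Shaul et al., 2024). We determine how far this freedom can reduce the error of the $N$-step factorized sampler. We assume that the posterior is exact, that the design (path, velocity and time grid) is chosen before the target, and that each step preserves the conditional path.

A design shared by all positions loses at least a fraction $1/N$ of an infinitesimal correlation between two tokens. Masking with a linear scheduler loses exactly this much. For a fixed number of tokens and targets bounded away from zero, the best worst-case total variation error of shared designs is $\tilde\Theta(1/N)$ on any fixed token space that includes a mask. If tokens may carry a growing number of auxiliary states, it is $\tilde\Theta(N^{-3/2})$.

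We then consider length-$D$ products of bounded-size blocks, with unknown partition and block laws bounded away from zero. Error $\varepsilon$ takes $\tilde\Theta(\min\{D,\sqrt D/\varepsilon\})$ steps on a fixed token space and $\tilde\Theta(\min\{D,(\sqrt D/\varepsilon)^{2/3}\})$ steps with auxiliary states, even if every position has its own design.

## 1 Introduction

Discrete flow and diffusion models update many tokens in one network call (Campbell et al., 2024; Gat et al., 2024). Tokens updated together move independently, so even a perfectly trained model misses some of the dependence in the data. For masking, this error is well understood (Chen, Cong and Li, 2025; Lavenant and Zanella, 2025).

Shaul et al. (2024) enlarged the design space. They gave a generating velocity for every conditional path, described the probability-preserving velocities that can be added to it, and proposed a sampler that works for all of these choices. Their experiments show that the choice matters when steps are few. We ask how fast the error can decay with the number of steps under the *best* choice.

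The closest result is due to Hayakawa et al. (2025). They prove an $O(1/N)$ error bound for factorized diffusion sampling, and exhibit one diffusion on two binary tokens whose error on a uniform grid is $\Omega(1/N)$. This leaves room for another path, corrector or grid to converge much faster. Lower bounds on accumulated one-step errors do not close the gap, because later steps can cancel earlier errors.

We study the error of the final sample, for an exact posterior and path-preserving steps fixed before the target. Our contributions are:

1. We prove an exact identity: on infinitesimal pair interactions, every design acts like a mask with a possibly non-monotone scheduler. The linear mask is therefore optimal for such interactions among shared designs.
2. We turn the identity into two barriers for shared designs. The worst-case error is $\tilde\Omega(1/N)$ on a fixed token space, and $\tilde\Omega(N^{-3/2})$ on any finite token space.
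3. We attain order $3/2$, uniformly over targets bounded away from zero on a fixed number of tokens. The construction uses auxiliary states and non-symmetric probability-preserving moves.
4. For products of bounded-size blocks with laws bounded away from zero, we determine the number of steps up to logarithms, jointly in length and accuracy. Here designs may depend on the position.

## 2 Background: Sampling through the factorized posterior

The target is a positive probability mass function (PMF) $q$ on $[K]^D$, with $K,D\ge2$. We write $\mathcal Q_\gamma$ for the targets with $q(x)\ge\gamma$ for all $x$. During generation, a token lives in a finite set $\mathcal T\supseteq[K]$ of size $M$. The mask $\mathsf m$ is an example of a state outside $[K]$.

**Designs.** An $N$-step *design* gives each position $i$ a source $p_0^i$ on $\mathcal T$ and Markov kernels $T_k^i(y|z,a)$, $0\le k<N$. The kernel moves a token from $z$ to $y$ when its clean value is $a\in[K]$. The conditional path starts at $p_0^i(\cdot|a)=p_0^i$ and satisfies

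$$p^i_{k+1}(y|a)=\sum_zT^i_k(y|z,a)\,p^i_k(z|a),\qquad p^i_N(\cdot|a)=\delta_a.\qquad\blacktriangleright\text{ Path Preservation}\tag{1}$$

A design is *shared* if it does not depend on $i$. It may depend on $N$ in any way, but not on $q$.

**The sampler.** Draw $Z_0^i\sim p_0^i$ independently. At step $k$, independently for each $i$:

1. Draw a *guess* $A_k^i$ from the $i$-th marginal of the posterior, which is proportional to $q(x)\prod_jp_k^j(Z_k^j|x^j)$.
2. Draw $Z_{k+1}^i\sim T_k^i(\cdot|Z_k^i,A_k^i)$.

Since $q$ is positive, the posterior is defined at every state reached. We denote the law of $Z_N$ by $\hat q$.

**Scope.** This is the sampler of Shaul et al. (2024, Section 3), with its second step required to satisfy (1). The requirement holds for every path, velocity, corrector and grid if the conditional single-token chain is simulated exactly between grid times, which costs no network calls. It also holds for ancestral diffusion steps, and for valid Euler steps on paths that are affine between grid times. Conversely, every design is such an Euler sampler: over a step of length $h$, the flux $T_k(y|z,a)p_k(z|a)/h$ generates the affine interpolation of (1).

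An Euler step on a curved path generally violates (1). Our results cover it when the posterior is that of the path the steps actually generate and the last step outputs the guess. They do not cover samplers that coordinate positions or make other use of the posterior probabilities, such as confidence-based decoding.

## 3 Every design has an effective scheduler

Let $\pi$ be a positive PMF on $[K]$, and let $f$ have mean $0$ and variance $1$ under $\pi$. For positions $i\ne j$ and small $\theta$, define

$$q_\theta(x)=\big(1+\theta f(x^i)f(x^j)\big)\prod_l\pi(x^l),\qquad F^{ij}(\theta)=\mathbb E_{\hat q_\theta}\big[f(x^i)f(x^j)\big].\tag{2}$$

An exact sampler would have $F^{ij}(\theta)=\theta$.

At $\theta=0$ the tokens evolve independently. Let $\rho^i_k(a|z)\propto\pi(a)p_k^i(z|a)$ be the single-token posterior, and put $m_k^i=\sum_a f(a)\rho_k^i(a|Z^i_k)$. We define

$$\kappa_k^i=\mathbb E_{\theta=0}\big[m_k^i\,f(Z_N^i)\big],\qquad v_k^i=\kappa^i_{k+1}-\kappa^i_k.\qquad\blacktriangleright\text{ Effective Scheduler}\tag{3}$$

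Then $\kappa_0^i=0$ and $\kappa_N^i=1$. For a mask whose scheduler does not depend on the clean value, $\kappa^i_k$ is the probability of being unmasked after $k$ steps.

**Theorem 3.1.** *For every design,*

$$(F^{ij})'(0)=1-L^{ij},\qquad L^{ij}=\sum_{k=0}^{N-1}v_k^iv_k^j.$$

*For a shared design, $L^{ij}\ge1/N$, with equality for the linear mask on a uniform grid. For any design, the average of $L^{ij}$ over pairs is at least $\frac{D-N}{N(D-1)}$. When $N$ divides $D$, unmasking $D/N$ fixed positions per step attains this value.*

*Proof.* Under $q_\theta$, the guess of token $i$ has law

$$\rho^i_k(a|Z^i_k)\left(1+\frac{\theta\,m_k^j\,(f(a)-m_k^i)}{1+\theta\,m_k^im_k^j}\right),\tag{4}$$

and symmetrically for $j$. The other tokens are independent of this pair. Put $d_k^i=f(A_k^i)-m_k^i$. The log-probability of a trajectory has derivative $\sum_k(d_k^im_k^j+d_k^jm_k^i)$ at $\theta=0$.

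Now set $\theta=0$. By induction and (1), the pair $(A_k^i,Z_{k+1}^i)$ has law $\pi(a)p^i_{k+1}(y|a)$. Hence $\mathbb E[f(A_k^i)|Z_{k+1}^i]=m_{k+1}^i$. Given $Z^i_{k+1}$, the output $Z_N^i$ is independent of $A_k^i$, so

$$\mathbb E\big[d_k^if(Z_N^i)\big]=v_k^i.\tag{5}$$

By independence of the two tokens and telescoping of $\kappa_k^i\kappa_k^j$,

$$(F^{ij})'(0)=\sum_k\big(v_k^i\kappa_k^j+v_k^j\kappa_k^i\big)=1-\sum_kv_k^iv_k^j.$$

Since $\sum_kv_k^i=1$, Cauchy–Schwarz gives the bound for shared designs.

In general, the $d_k^i$ are martingale differences of variance at most $1$. Bessel's inequality and (5) give $\|v^i\|_2\le1$. Therefore

$$\sum_{i\ne j}L^{ij}=\Big\|\sum_iv^i\Big\|_2^2-\sum_i\|v^i\|_2^2\ge\frac{D^2}N-D.$$

For the two masks in the statement, $L^{ij}$ is the probability that $i$ and $j$ unmask together. This gives the equality cases. ∎

**An exact minimax value.** For $D=2$, the linear mask outputs $(1-\frac1N)q+\frac1Nq^1\otimes q^2$. Applying Theorem 3.1 with a $\pi$ that admits $f=\pm1$ gives

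$$\min_{\text{shared designs}}\ \sup_{q\ne q^1\otimes q^2}\ \frac{\mathrm{TV}(\hat q,q)}{\mathrm{TV}(q^1\otimes q^2,q)}=\frac1N.$$

For comparison, the kinetic optimal mask scheduler $\kappa_t=\sin^2(\pi t/2)$ has $L^{ij}=(\pi^2/8+o(1))/N$ on a uniform grid.

## 4 Order barriers

A derivative at zero does not by itself bound the absolute error, since the range in which it is informative can shrink with $N$. We control this range through the number of states $M$ or through

$$\Lambda=\max_i\sum_k\Lambda^i_k,\qquad \Lambda_k^i=\max_{z,a,a'}\mathrm{TV}\big(T^i_k(\cdot|z,a),T^i_k(\cdot|z,a')\big).$$

Note that $\Lambda\le N$ for every design.

From now on, $\pi$ is uniform. The function $f$ equals a constant on $\lfloor K/2\rfloor$ values, its negative on another $\lfloor K/2\rfloor$ values, and zero on any remaining value. Then $f^2\le3/2$, and $q_\theta\ge K^{-D}/2$ for $|\theta|\le1/3$. We write $\ell=\log(2N)$.

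**Theorem 4.1.** *For every design and every pair with $L^{ij}\ge1/(4N)$,*

$$\max_{|\theta|\le1/3}|F^{ij}(\theta)-\theta|\ \ge\ L^{ij}\cdot\max\left\{\frac c{\sqrt{\ell(\ell+\Lambda)}},\ \frac{c_M}{\ell^{\,3M^2+1}}\right\},$$

*where $c>0$ is absolute and $c_M>0$ depends only on $M$.*

The proof, in Appendix A, bounds $F^{ij}$ at complex $\theta$. Since $\mathrm{TV}(\hat q_\theta,q_\theta)\ge|F^{ij}(\theta)-\theta|/3$, we obtain the following after adjusting constants.

**Corollary 4.2.** *If $0<\gamma\le K^{-D}/2$, every shared design satisfies*

$$\sup_{q\in\mathcal Q_\gamma}\mathrm{TV}(\hat q,q)\ \ge\ \max\left\{\frac{c_M}{N\ell^{\,3M^2+1}},\ \frac c{N\sqrt{\ell(\ell+\Lambda)}}\right\}\ \ge\ \frac{c}{N^{3/2}\sqrt{2\ell}}.$$

**First order on a fixed token space.** The linear mask is exact when no two tokens unmask together, so its error is at most $\binom D2/N$. For fixed $D$ and $M\ge K+1$, it is thus optimal among shared designs up to a polylogarithmic factor. This includes metric-induced paths with arbitrary correctors.

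**Large vocabularies.** The bound in terms of $\Lambda$ does not depend on $K$ or $M$. If the conditional exit rates are at most $\lambda_t$, then $\Lambda_k^i\le\int_{t_k}^{t_{k+1}}\lambda_t\,dt$. The kinetic optimal mixture paths of Shaul et al. have exit rates at most $2/(1-t)$ for every source. On a uniform grid they have $\Lambda\le1+2\log N$, and hence worst-case error $\Omega(1/(N\log N))$.

## 5 Probability-preserving velocities attain order 3/2

The weakest bound in Corollary 4.2 is sharp up to logarithms.

**Theorem 5.1.** *Fix $D$, $K$ and $\gamma>0$. For every $N\ge2$ there is a shared $N$-step design, with $M$ polynomial in $N$, such that*

$$\mathrm{TV}(\hat q,q)\le C_{D,K,\gamma}\,\frac{\log^6N}{N^{3/2}}$$

*for every target $q\ge\gamma$ on at most $D$ tokens.*

**Cancelling ties.** Suppose two masked tokens have conditional law $r$ given the visible tokens. Unmasking them together produces $r-\Delta_r$, where

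$$\Delta_r=r-r^1\otimes r^2.$$

We build a procedure whose error has the opposite sign. Each token carries a value $V\in[K]\cup\{\mathsf m\}$ and some auxiliary registers.

**Proposition 5.2.** *Fix $K$ and $\gamma$. Let $n$ be large, $J=\lceil2\gamma^{-1}\log n\rceil$ and $\mu=1/(32K^2J^4)$. There is a single-token procedure, with $O(n)$ steps and $\mathrm{poly}(n)$ states, that unmasks a masked token and has the following properties for $q\ge\gamma$.*

1. *The posterior is at all times the masked posterior, namely $q$ conditioned on the visible values.*
2. *If one token runs the procedure while all others wait, its value has the correct conditional law.*
3. *If two tokens with conditional law $r$ run it together while all others wait, their values have law*
$$r+\mu\Big(\Delta_r+O\big(\sqrt{\log n/n}\big)\Big).$$

The procedure has three stages. The first writes the error of a tie into the correlation of two private signs. The second reverses this correlation. The third lets the signs bias the unmasking.

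Theorem 3.1 forbids the reversal at infinitesimal dependence, so the tokens must first detect that they are dependent. A token does this by counting its guesses in a register that starts uniform on a cyclic group. A shift of this register is a circulation: it preserves the conditional path and is invisible to the posterior. Such non-symmetric fluxes are allowed by the decomposition of Shaul et al. (2024, Section 5), who concentrate on the symmetric case.

Counting $n$ guesses detects dependence down to about $n^{-1/2}$. Weaker dependence still loses a fraction of order $1/n$, which accounts for the exponent $3/2$.

For Theorem 5.1, each token runs the procedure with probability $\tilde O(N^{-1/2})$ and otherwise follows the linear mask. Pairs of tokens that run the procedure cancel the ties of the mask, and triples have probability $\tilde O(N^{-3/2})$. Appendix B contains both proofs.

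## 6 The number of steps for long sequences

A position-dependent design can sample exactly in $D$ steps by unmasking one token at a time. The two orders above govern what happens with fewer steps.

Fix $K$, $B\ge2$ and $0<\gamma\le K^{-B}/2$. Let $\mathcal B_D$ consist of the targets that factor over some partition of $[D]$ into blocks of size at most $B$, with every block PMF bounded below by $\gamma$.

**Theorem 6.1.** *Let $0<\varepsilon\le1/2$. Consider the least $N$ for which one design, not necessarily shared, has $\mathrm{TV}(\hat q,q)\le\varepsilon$ for all $q\in\mathcal B_D$. It is*

$$\tilde\Theta\big(\min\{D,\ \sqrt D/\varepsilon\}\big)\qquad\text{if $M\ge K+1$ is fixed},$$

$$\tilde\Theta\big(\min\{D,\ (\sqrt D/\varepsilon)^{2/3}\}\big)\qquad\text{if $M$ is unrestricted}.$$

*The notation hides constants and powers of $\log(D/\varepsilon)$ that depend only on $K,B,\gamma$ and, in the first case, $M$.*

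Masking attains the first rate. At constant accuracy, auxiliary states reduce the number of steps from about $D^{1/2}$ to about $D^{1/3}$, and no further. The proof is in Appendix C.

## 7 Related Work

**Factorization error.** Chen, Cong and Li (2025) and Lavenant and Zanella (2025) characterize the expected KL error of random-order unmasking. Dmitriev, Huang and Wei (2026b), Wainwright (2026), and Chen and Wang (2026) bound the error of uniform diffusion by measures of dependence in the target. Dmitriev, Huang and Wei (2026a) prove a lower bound for $\tau$-leaping that concerns the KL divergence between processes. The lower bound of Hayakawa et al. (2025) concerns the output, for one diffusion and grid. Corollary 4.2 extends it, up to logarithms, to all shared designs on a fixed token space. Theorem 5.1 shows that it fails when the token space grows.

**Query complexity and other samplers.** Xun and Price (2026) and Chen and Wang (2026) prove lower bounds for arbitrary algorithms, given a fixed corruption process and an approximate oracle. Our bounds are incomparable, since we fix the form of the algorithm and allow every corruption process with an exact posterior. Ren et al. (2025), Wan et al. (2026) and Yang et al. (2026) improve discrete samplers by changing the update rule, and our bounds need not apply to them. For Gaussian diffusion, a more elaborate sampler achieves polylogarithmic dependence on $1/\varepsilon$ (F. Chen et al., 2026).

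**Techniques.** The fixed-space barrier uses the Fourier growth theorem of Chattopadhyay et al. (2018), which is related to the coin problem of Brody and Verbin (2010). Computing in a register with unknown initial content is the idea behind catalytic computation (Buhrman et al., 2014). Cancelling the leading weak error is the principle of extrapolation methods (Talay and Tubaro, 1990). Here the cancellation has to take place within one run, using nonnegative kernels that satisfy (1).

## 8 Conclusion

For path-preserving factorized sampling with shared designs and targets bounded away from zero, the optimal order is $1$ on a fixed token space that includes a mask, and $3/2$ with auxiliary states. These worst-case results leave room for large gains from paths tailored to particular data. The order-$3/2$ construction has large constants and serves to show that the barrier is sharp. We leave open whether order $3/2$ is attainable without a lower bound on the target, and what the correct logarithmic factors are.

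## A Proof of the order barriers

We use the following published result.

**Fourier growth** (Chattopadhyay et al., 2018). *There is an absolute constant $C_0$ with the following property. If $h:\{\pm1\}^n\to\{0,1\}$, $n\ge2$, is computed by an oblivious read-once branching program of width $w$, then $\sum_{|I|=k}|\hat h(I)|\le(C_0\log n)^{wk}$ for every $k\ge1$.*

We may take $C_0\ge2$. Write $F=F^{ij}$ and $\Gamma=(C_0\log(2NM^2))^{3M^2}\ge1$.

**Proposition A.1.** *The function $F$ extends analytically to a neighborhood of the complex disc $|\theta|\le1/3$. On this disc,*

$$|F(\theta)|\le\tfrac32e^{72\Lambda|\theta|^2}.$$

*Moreover, $|F(\theta)|\le6$ for $|\theta|\le1/(16\Gamma)$.*

*Proof.* Only tokens $i$ and $j$ matter, and only states reachable at $\theta=0$. For $|\theta|\le1/3$, the denominator in (4) has modulus at least $1/2$. Thus (4) defines complex weights $\rho_\theta(a)$ that sum to one and satisfy

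$$|\rho_\theta(a)-\rho_0(a)|\le6|\theta|\rho_0(a).$$

The function $F$ is a finite linear combination of products of these weights, so it is analytic.

*First bound.* Fix a step and the current state of the pair. Token $i$ has transition weights $P_\theta(y)=\sum_a\rho_\theta(a)T_k^i(y|z^i,a)$, and $|P_\theta-P_0|\le6|\theta|P_0$ pointwise. Since $\rho_\theta-\rho_0$ sums to zero, we may subtract a fixed $T^i_k(y|z^i,a')$ from each kernel in $P_\theta-P_0$. This gives $\|P_\theta-P_0\|_1\le12|\theta|\Lambda_k^i$. Hence

$$\sum_y\frac{|P_\theta(y)|^2}{P_0(y)}=1+\sum_y\frac{|P_\theta(y)-P_0(y)|^2}{P_0(y)}\le1+72|\theta|^2\Lambda_k^i.$$

Let $W_\theta$ be the weight of a trajectory of the pair divided by its probability at $\theta=0$. The two tokens move independently given the current state, so successive conditioning gives $\mathbb E_0|W_\theta|^2\le e^{144\Lambda|\theta|^2}$. Now apply Cauchy–Schwarz to $F(\theta)=\mathbb E_0[W_\theta f(Z_N^i)f(Z_N^j)]$.

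*Second bound.* Since $|f-m_k^i|<3$, both $\rho^\pm=\rho_0\cdot(1\pm(f-m_k^i)/3)$ are PMFs. By (4),

$$\rho_\theta=\frac{1+\beta}2\rho^++\frac{1-\beta}2\rho^-,\qquad\beta=\frac{3\theta m_k^j}{1+\theta m_k^im_k^j},\qquad|\beta|\le8|\theta|.$$

For small real $\theta$, introduce an independent $\pm1$ coin with the corresponding mean $\beta$ for each step, each state in $\mathcal T^2$, and each of the two tokens. Coins of unreachable states have mean zero. There are $2NM^2$ coins. A token draws its guess from $\rho^+$ or $\rho^-$ according to its coin at the current state. All remaining randomness is independent of $\theta$, and we condition on it.

The sampler is now an oblivious read-once branching program in the coins. Within a step, it scans $\mathcal T^2$ in a fixed order and acts on the two coins of its current state. It stores the old state before these coins, the first token's new state between them, and the new state afterwards. Its width is at most $2M^2+M\le3M^2$.

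Any event determined by the output therefore has conditional probability $\sum_I\hat h(I)\prod_{u\in I}\beta_u(\theta)$, for a program $h$ of this width. For complex $|\theta|\le1/(16\Gamma)$, every $|\beta_u|$ is at most $1/(2\Gamma)$. Fourier growth bounds the modulus of the sum by $\sum_{k\ge0}2^{-k}=2$. Averaging over the remaining randomness and using the identity theorem, the analytic continuation of the event's probability obeys the same bound.

Finally, $F$ is a constant of size at most $3/2$ times a difference of two such probabilities. ∎

**Proof of Theorem 4.1.** Let $e(\theta)=F(\theta)-\theta$, so that $|e'(0)|=L^{ij}$. Suppose $|e|\le H$ on the disc of radius $r\le1/3$, with $H\ge2$.

By Cauchy's estimates, the Taylor polynomial $Q$ of degree $d\ge1$ differs from $e$ by at most $H2^{-d}$ on $[-r/2,r/2]$. Bernstein's inequality gives $|Q'(0)|\le(2d/r)\max_{[-r/2,r/2]}|Q|$. Thus

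$$\max_{[-r/2,r/2]}|e|\ge\frac{rL^{ij}}{2d}-H2^{-d}.$$

Choose $d=O(\log(HN/r))$ with $H2^{-d}\le r/(16Nd)$. Since $L^{ij}\ge1/(4N)$, the right side is at least $rL^{ij}/(4d)$.

Proposition A.1 allows two choices:

- $r=\frac13\sqrt{\ell/(\ell+\Lambda)}$ and $H=2e^{8\ell}$. Here $d=O(\ell)$, because $\Lambda\le N$.
- $r=1/(16\Gamma)$ and $H=7$. Here $d=O_M(\ell)$.

These give the two bounds. ∎

## B The order-3/2 construction

Constants in this appendix may depend on $D$, $K$ and $\gamma$. Put

$$s=1/J,\qquad\tau=\lceil\sqrt{2n\log n}\,\rceil,\qquad\nu=2n+1.$$

Take $n$ large enough that $s\le1/8$, $J\le n$ and $2\tau\le n$.

### B.1 The procedure

**A threshold function.** Identify $\mathbb Z_\nu$ with $\{-n,\dots,n\}$. For an integer $1\le u\le n$, the function $\mathrm{tri}_u(x)=[1-|x|/u]_+$ is the normalized autocorrelation of an interval. Its Fourier coefficients are therefore nonnegative and sum to one. Define

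$$R=-s\,(1-2\,\mathrm{tri}_{2\tau}+\mathrm{tri}_\tau).$$

Then $|R|\le s$, $R(x)=0$ for $|x|\le\tau$, and $R(x)=-s$ for $|x|\ge2\tau$. We can write $R(x)=\sum_{\omega\in\mathbb Z_\nu}\hat R_\omega\cos(2\pi\omega x/\nu)$ with real coefficients and $\|\hat R\|_1\le4s$.

Let $\eta_\omega=2\|\hat R\|_1\operatorname{sign}\hat R_\omega$ for $\omega\ne0$, and $\eta_0=\|\hat R\|_1\operatorname{sign}\hat R_0$. These numbers lie in $[-1,1]$. Draw $\omega$ with probability $|\hat R_\omega|/\|\hat R\|_1$, and independently draw $U$ uniformly from $\mathbb Z_\nu$. Since $\nu$ is odd,

$$\mathbb E\Big[\cos\frac{2\pi\omega U}\nu\cdot\eta_\omega\cos\frac{2\pi\omega(U+x)}\nu\Big]=R(x).\tag{6}$$

**Registers.** A token starts with value $V=\mathsf m$ and sign $S=+1$. Its source also draws the following, independently:

- a frequency $\omega$ and a counter $U$, as above;
- a uniform label $b\in[K]$;
- a uniform role, sender or receiver;
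- two uniform lengths $g,g'\in\{0,\dots,J-1\}$;
- a uniform slot in $\{1,\dots,\lfloor n/J\rfloor\}$.

Only $V$, $S$ and $U$ ever change. We write $A$ for the guess at the current step. To *multiply by* $x\in[-1,1]$ means to replace $S$ by $S\sigma$, where $\sigma$ is a fresh random sign of mean $x$ that is not stored.

**A subroutine.** $\mathrm{Invert}(g)$ lasts $J$ steps. In each of the first $g$, it multiplies by $\mathbf 1[A\ne b]$. Suppose the guesses are independent with $\mathbb P(A=b)=p\ge\gamma$. Averaged over $g$, the product of the signs has mean

$$s\sum_{g=0}^{J-1}(1-p)^g=\frac sp\big(1-(1-p)^J\big),\qquad\text{where }(1-p)^J\le n^{-2}.\tag{7}$$

**Stage 1: write.** In the first step, set $V=A$ with probability $1/2$. In the second step, multiply by $\mathbf 1[A=b]$ if $V\ne\mathsf m$ and by $-\mathbf 1[A=b]$ otherwise. Reset $V=\mathsf m$ in that same step.

**Stage 2: reverse.** Run the following phases in order. A token waits during the phases of the other role.

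1. Senders run $\mathrm{Invert}(g)$.
2. Receivers multiply by $\cos(2\pi\omega U/\nu)$. Then, for $n$ steps, they add $\mathbf 1[A=b]$ to $U$.
3. In one step, senders multiply by $\mathbf 1[A=b]$ and set $V=A$.
4. For $n$ steps, receivers subtract $\mathbf 1[A=b]$ from $U$. Then they multiply by $\eta_\omega\cos(2\pi\omega U/\nu)$.
5. Senders reset $V=\mathsf m$.

**Stage 3: read.** Each slot lasts $J+2$ steps, and a token acts only in its own slot. It first runs $\mathrm{Invert}(g')$. In the next step, it sets $V=A$ with probability $(1+S\,\mathbf 1[A=b])/2$, and resets $S=+1$ in either case. In the last step, it sets $V=A$ if it is still masked.

The procedure has $O(n)$ steps and polynomially many states.

### B.2 Proof of Proposition 5.2

**The conditional path.** By (1), the path given $a$ is the law of the state when every guess equals $a$. Consider this run.

At the end of Stage 1, the two equally likely cases $V=a$ and $V=\mathsf m$ give $S$ opposite means, and the case is forgotten. So $(S,U)$ is uniform given the rest of the state. Multiplications and counter shifts preserve this property. In Stage 3, the token therefore unmasks at its first opportunity with probability $1/2$, whatever $a$ and the registers other than $S$ are. The sign is erased in that step.

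It follows that the probability of any state is $\mathbf 1[V\in\{\mathsf m,a\}]$ times a factor independent of $a$, and that $V=a$ at the end. This proves property 1.

We now analyze the sampler. By property 1, guesses depend only on visible values, and every guess probability of a masked token is at least $\gamma$. Condition on the labels $b_1,b_2$, and write $\Delta=\Delta_r(b_1,b_2)$.

The signs do not affect the values before Stage 3, and both tokens are masked between stages. Hence the pairs of sign factors from Stages 1 and 2 are independent. Stage 3 depends on the earlier stages only through $(S^1,S^2)$.

**Stage 1.** In the second step, the two guesses have law $r$ if exactly one token is visible. They have law $r^1\otimes r^2$ if both or neither are visible. In all four cases their marginals are $r^1$ and $r^2$. Each sign therefore has mean zero, and their product has mean

$$\tfrac14\big(2r^1(b_1)r^2(b_2)-2r(b_1,b_2)\big)=-\Delta/2.$$

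**Stage 2.** We compute the mean product of the two sign factors for each assignment of roles. It always has modulus at most $s^2$, by (6) and (7).

A receiver's net counter shift $x$ lies in $[-n,n]$. Given the other token's role and displayed value, it is a sum of $2n$ independent terms of range one. By Hoeffding's inequality, it is within $\tau$ of its mean except with probability $2n^{-2}$.

- *Two senders.* The factors are independent. For each, the probability of guessing its label in phase 3 cancels the factor $1/p$ in (7). The mean product is $s^2(1+O(n^{-2}))$.
- *Two receivers.* No value changes, so each shift has mean zero. By (6), the mean product is $O(s^2n^{-2})$.
- *Receiver 1 and sender 2.* The sender's factor has conditional mean zero unless it displays $b_2$. In that event,
$$\mathbb E x=n\big(r^1(b_1)-r(b_1|b_2)\big)=-n\Delta/r^2(b_2).$$
If $|\Delta|\ge3\tau/n$, then $R(x)=-s$ except with probability $2n^{-2}$. By (6) and (7), the mean product is $-s^2(1+O(n^{-2}))$. The opposite assignment is symmetric.

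Averaging over the four assignments gives $-\frac{s^2}4(1+O(n^{-2}))$ when $|\Delta|\ge3\tau/n$. For smaller $|\Delta|$, we use the bound $s^2$. In both cases, the signs entering Stage 3 satisfy

$$\mathbb E S^1=\mathbb E S^2=0,\qquad\mathbb E[S^1S^2]=\frac{s^2}8\big(\Delta_r(b_1,b_2)+O(\tau/n)\big).\tag{8}$$

**Stage 3.** Suppose a token is alone in its slot and has conditional law $\rho$. Given its sign $S'$ after $\mathrm{Invert}$, its final value equals $a$ with probability

$$\rho(a)\frac{1+S'\delta_b(a)}2+\frac{1-S'\rho(b)}2\rho(a)=\rho(a)+\frac{S'\rho(b)}2\big(\delta_b(a)-\rho(a)\big).$$

If only one token runs the procedure, then $\mathbb ES'=0$ by Stage 1. This proves property 2.

In general, (7) shows that the law given the incoming sign $S$ is $\rho+\frac{sS}2(\delta_b-\rho)+O(n^{-2})$. Two tokens choose the same slot with probability $O(J/n)$. Otherwise, by symmetry, suppose token 1 goes first. Up to $O(n^{-2})$, their values have law

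$$\Big[r^1(x_1)+\frac{sS^1}2\big(\delta_{b_1}(x_1)-r^1(x_1)\big)\Big]\Big[r(x_2|x_1)+\frac{sS^2}2\big(\delta_{b_2}(x_2)-r(x_2|x_1)\big)\Big].$$

The rows and columns of $\Delta_r$ sum to zero, so

$$\sum_{b_1,b_2}\Delta_r(b_1,b_2)\big(\delta_{b_1}(x_1)-r^1(x_1)\big)\big(\delta_{b_2}(x_2)-r(x_2|x_1)\big)=\Delta_r(x_1,x_2).$$

Averaging over the signs with (8), and then over the labels, gives

$$r+\frac{s^4}{32K^2}\big(\Delta_r+O(\tau/n)\big)+O(J/n).$$

Since $J/n=O(\mu\tau/n)$, this is property 3. ∎

### B.3 Proof of Theorem 5.1

It suffices to treat large $N$.

**The design.** Let $t_1,\dots,t_D$ and $w_1,\dots,w_D$ be the Gauss–Legendre nodes and weights on $[0,1]$. The weights are positive, sum to one, and integrate polynomials of degree less than $2D$ exactly. Take $n$ *ordinary* steps, and insert a copy of the procedure after ordinary step $\lfloor nt_u\rfloor$ for each $u$.

At time zero, each token independently draws an *appointment*. It chooses copy $u$ with probability

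$$\alpha_u=\sqrt{\frac{w_u}{\mu n}},\qquad\alpha=\sum_u\alpha_u=\Theta\Big(\frac{\log^2n}{\sqrt n}\Big).$$

With the remaining probability, it chooses a uniform ordinary step, at which it sets $V=A$. Tokens wait outside their appointments, and a final step discards all registers except $V$. We choose $n=\Theta(N)$ so that at most $N$ steps are used, and pad with idle steps.

Appointments do not depend on the clean value, so the posterior is still the masked posterior.

**The error.** Let the target have $d\le D$ tokens, and condition on their appointments. If these are distinct, the output is exactly $q$, by property 2.

Suppose the only coincidence is between $i$ and $j$, and let $G$ be the set of tokens with earlier appointments. Define the signed measure

$$E^{ij}_G(x)=q(x^G)\,\Delta_{q(\cdot,\cdot|x^G)}(x^i,x^j)\,q(x^{\mathrm{rest}}|x^G,x^i,x^j).$$

If the common appointment is ordinary, the output law is $q-E_G^{ij}$. If it is a copy of the procedure, property 3 gives $q+\mu\big(E_G^{ij}+O(\tau/n)\big)$.

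Every other pattern contains a triple or two coinciding pairs. These patterns have total probability $O(\alpha^3)$.

Put $\phi_G(t)=t^{|G|}(1-t)^{d-2-|G|}$. Consider an appointment located at time $t$ that each token chooses with probability $p$. The probability that it is shared by $i$ and $j$, with earlier set $G$ and no other coincidence, is $p^2(\phi_G(t)+O(\alpha))$.

Summing over ordinary steps gives

$$\frac1n\Big(\int_0^1\phi_G(t)\,dt+O(\alpha)\Big).$$

Summing over the copies and using exactness of the quadrature gives

$$\frac1{\mu n}\Big(\int_0^1\phi_G(t)\,dt+O(\alpha)\Big).$$

The leading coefficients of each $E_G^{ij}$ therefore cancel, and

$$\|\hat q-q\|_1=O\Big(\frac\alpha n+\frac\tau{n^2}+\alpha^3\Big)=O\Big(\frac{\log^6n}{n^{3/2}}\Big).\qquad∎$$

## C Proof of Theorem 6.1

If $q$ factors over blocks, so does its posterior. The sampler then runs independently on each block.

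**Upper bounds.** Suppose each block has total variation error at most $\delta$. Its KL divergence from the true block law is at most the corresponding $\chi^2$ divergence, which is at most $4\delta^2/\gamma$. Additivity and Pinsker's inequality give

$$\mathrm{TV}(\hat q,q)\le\delta\sqrt{2D/\gamma}.$$

The linear mask has $\delta\le\binom B2/N$. The design of Theorem 5.1 for $B$ tokens has $\delta=O(N^{-3/2}\log^6N)$. Both designs are shared, so neither needs to know the partition. Unmasking one position per step gives the remaining bound $N\le D$.

**Lower bounds.** Let $D'=2\lfloor D/2\rfloor$. We may assume $N\le D'/2$, since otherwise $N\ge D/3$.

By Theorem 3.1, the average of $L^{ij}$ over pairs among the first $D'$ positions is at least $1/(2N)$. Averaging over perfect matchings, some matching has $\sum_eL^e\ge D'/(4N)$. Its edges with $L^e<1/(4N)$ contribute at most $D'/(8N)$. By Cauchy–Schwarz, the remaining edges satisfy

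$$\Big(\sum_e(L^e)^2\Big)^{1/2}\ge\frac{\sqrt{D'}}{8N}.$$

On each remaining edge, place the two-token law (2) with the parameter $\theta_e$ supplied by Theorem 4.1. Make all other tokens independent and uniform. This target belongs to $\mathcal B_D$. Put $\delta_e=F^e(\theta_e)-\theta_e$ and $\sigma=\|\delta\|_2$. Then

$$\sigma\ge\frac{\sqrt{D'}}{8N}\max\left\{\frac c{\sqrt{2N\ell}},\ \frac{c_M}{\ell^{\,3M^2+1}}\right\}.\tag{9}$$

Consider the statistic

$$Y(x)=\frac1\sigma\sum_{e=\{i,j\}}\delta_e\big(f(x^i)f(x^j)-\theta_e\big).$$

It has mean $0$ under $q$ and mean $\sigma$ under $\hat q$. Under either law the summands are independent, so Hoeffding's lemma gives $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{9t^2/8}$. Apply Jensen's inequality conditionally on an event $\mathcal E$ of probability $p$, and optimize over $t$. This gives

$$\big|\mathbb E[(Y-\mathbb EY)\mathbf 1_{\mathcal E}]\big|\le\tfrac32\,p\sqrt{2\log(1/p)}.$$

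Couple $X\sim q$ and $\hat X\sim\hat q$ so that $\mathcal E=\{X\ne\hat X\}$ has probability $p=\mathrm{TV}(\hat q,q)\le\varepsilon$. Then

$$\sigma=\mathbb E\big[(Y(\hat X)-Y(X))\mathbf 1_{\mathcal E}\big]\le\sigma p+3p\sqrt{2\log(1/p)}.$$

The function $p\sqrt{\log(1/p)}$ increases on $(0,1/2]$, so $\sigma\le6\varepsilon\sqrt{2\log(1/\varepsilon)}$.

Comparing with (9) and using $\ell\le\log(2D)$ gives $N=\tilde\Omega((\sqrt D/\varepsilon)^{2/3})$ for every $M$, and $N=\tilde\Omega(\sqrt D/\varepsilon)$ for fixed $M$. ∎
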